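# Consistent estimation of model size for high dimensional approximating regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many elements of a dictionary of $M$ functions are needed to approximate a regression function within a given $L_2$ radius. This number can be estimated from samples too small for selecting the elements, and we find the sample sizes $n$ required. For a well conditioned sub-Gaussian dictionary with unknown Gram matrix, and with no sparsity assumption, the regression coefficients can be estimated consistently up to a permutation if and only if $M/n\le(\log M)^{o(1)}$. If $M/n=(\log M)^a$ with $1/(q+1)<a<1/q$, the minimax error has the order of the worst case error of $q$ conjugate gradient steps. So does the smallest radius at which model size can be estimated. The lower bounds hold for all estimators, already in Gaussian linear models. We also show that for model sizes $k=M^a$, $1/2<a<1$, the required sample size has order $k/\log M$ when the Gram matrix is known, and at least order $k\log M$ when it is not.

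## Contents

1. Introduction
   - 1.1. Beyond selection
2. Consistent estimation via complex weighted least squares
   - 2.1. Main results: consistent estimation of model size
   - 2.2. Proof of Theorem 2.1
   - 2.3. Proof of Theorem 2.2

Appendix

References

## 1. Introduction

We prove that the size of the sparsest approximation of a regression function can be estimated from fewer observations than that approximation has terms. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, let $f(x)=E(Y|X=x)$, and let $f_1,\dots,f_M$ be a dictionary. Bunea [2] proposed, as a target for selection, the smallest subset of the dictionary that approximates $f$ within a prescribed radius. Her theorem assumes that the size $k^*$ of this subset is $o(\sqrt{n/\log(Mn)})$. For any method, constructing a $k$-term approximation requires order $k\log(eM/k)$ observations in the worst case [16]. Whether selection is possible therefore depends on $k^*$, which is itself unknown.

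The value of $k^*$ matters in several situations.

1. If the $f_j$ are covariates, such as genetic markers, one wants to know how many of them account for most of the explained variance, often before a study is large enough to identify them.
2. If the $f_j$ are basis functions, $k^*$ measures how well the basis compresses $f$, and can be used to compare bases.
3. If a pilot sample is available, an estimate of $k^*$ indicates how many more observations selection will need.

Earlier work can be sorted by two questions. The first is whether a sparse model has to be fitted. Ward [18] estimates the best $k$-term error by cross-validating a sparse fit. Carpentier and Verzelen [5] give optimal sparsity tests in linear regression in the range $k\log M\lesssim n$, where such a fit exists. In the Gaussian sequence model they showed that testing sparsity can be easier than estimation by logarithmic factors [4]. Related gains are known for nonsmooth functionals [10], [3] and for sorted probability vectors [14], [8]. Those results rely on a known noise law. Chen, De and Servedio [6] test sparsity without fitting, for independent non-Gaussian covariates and noise of known distribution.

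The second question is whether the Gram matrix of the dictionary is known. Without sparsity and with $n=o(M)$, it cannot be estimated in operator norm. Verzelen and Gassiat [17] showed that consistent estimation of the explained variance is then impossible if $M\ge n^{1+\delta}$. Kong and Valiant [9] showed that it is possible if $M\le n^{1+o(1)}$, by approximating the inverse Gram matrix with a polynomial. This is the closest result to ours, but the explained variance does not reveal how many variables share it. That requires the distribution of the coefficients, for which empirical Bayes methods have been proved consistent with random coefficients and $n\gtrsim M$ [7].

We estimate this distribution with $n=o(M)$ and an unknown Gram matrix, for arbitrary coefficients and without assuming that $f$ is linear. We also prove matching lower bounds. To our knowledge both results are new.

### 1.1. Beyond selection

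Write $F=(f_1(X),\dots,f_M(X))'$ and $f_\lambda=\sum_j\lambda_jf_j$, and let $M(\lambda)$ count the non-zero components of $\lambda$. Put
$$\Sigma=EFF',\qquad b=EYF,\qquad \theta=\Sigma^{-1}b .$$
We denote the $L_2$ norm by $\|\cdot\|$ and the Euclidean norm by $|\cdot|$. Our target is
$$k^*(r)=\min\{M(\lambda):\ \|f-f_\lambda\|^2\le\|f-f_\theta\|^2+r^2\}.\tag{1.1}$$
These are the model sizes of [2], with the radius measured from the error of the full dictionary. The constraint is equivalent to $\|f_\theta-f_\lambda\|\le r$.

For $x,y\in\mathbb R^M$ define
$$k_x(r)=\min\{M(\lambda):|x-\lambda|\le r\},\qquad d(x,y)=\min_\Pi|x-\Pi y|,$$
where $\Pi$ ranges over permutation matrices. If $I\preceq\Sigma\preceq\kappa I$, then
$$k^*(\sqrt\kappa\, r)\le k_\theta(r)\le k^*(r).\tag{1.2}$$
By the triangle inequality, any $\hat\theta$ satisfies
$$k^*(3\sqrt\kappa\,r)\le k_{\hat\theta}(2r)\le k^*(r)\quad\text{for all } r\ge d(\hat\theta,\theta).\tag{1.3}$$
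Thus an estimate of $\theta$ up to a permutation gives the model sizes at all radii above its error, without identifying any variable.

## 2. Consistent estimation via complex weighted least squares

Suppose that $I\preceq\Sigma\preceq\kappa I$, fix an integer $q\ge1$, and let
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\gamma=\max(1,M/n).$$
Let $1/\alpha_1,\dots,1/\alpha_q$ be the zeros of the Chebyshev polynomial of degree $q$ for the interval $[1,\kappa]$. The iteration $\theta^{(t)}=\theta^{(t-1)}+\alpha_t(b-\Sigma\theta^{(t-1)})$, started at zero, has $\theta-\theta^{(q)}=\prod_t(I-\alpha_t\Sigma)\theta$. The classical Chebyshev bound gives
$$|\theta-\theta^{(q)}|\le\frac{2\rho^q}{1+\rho^{2q}}|\theta| .\tag{2.1}$$

We run this iteration on the data with complex weights. Take disjoint batches $B_1,\dots,B_q$ of size $n_0=2\lfloor n/(2q)\rfloor$. In each batch give half of the observations the weight $w_i=(1+\mathrm i)/n_0$ and the others $w_i=(1-\mathrm i)/n_0$, where $\mathrm i^2=-1$. Then
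$$\sum_{i\in B_t}w_i=1,\qquad\sum_{i\in B_t}w_i^2=0.\tag{2.2}$$
With $F_i$ the value of $F$ at $X_i$ and $z^{(0)}=0$, compute
$$z^{(t)}=z^{(t-1)}+\alpha_t\sum_{i\in B_t}w_iF_i(Y_i-F_i'z^{(t-1)}),\qquad
\hat\varphi(\omega)=\frac1M\sum_{j=1}^M\exp(\mathrm i\omega\sqrt M z_j^{(q)}).$$
The vector $z^{(q)}$ is a very noisy estimate of $\theta^{(q)}$. However, (2.2) makes the noise in each coordinate nearly rotation invariant in the complex plane, and such noise does not bias an exponential. Its variance need not be known. Removing bias with imaginary noise goes back to Stefanski [13].

It remains to invert $\hat\varphi$. Let $\Omega=(\gamma^{-q}\log M)^{1/5}$ and $\Gamma=M^{-1}\mathbb Z\cap[-\Omega,\Omega]$. Find probability measures $p_j$, supported on the points of $M^{-1}\mathbb Z$ within distance $\log M$ of $\sqrt M\,\mathrm{Re}\,z_j^{(q)}$, such that $\hat\mu=M^{-1}\sum_jp_j$ and its characteristic function $\varphi_{\hat\mu}$ satisfy
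$$\int x^2\,d\hat\mu\le5,\qquad \frac1M\sum_{\omega\in\Gamma}|\varphi_{\hat\mu}(\omega)-\hat\varphi(\omega)|\le M^{-1/5}.\tag{2.3}$$
This is a convex program of polynomial size. With $\hat Q$ the quantile function of $\hat\mu$, set
$$\hat\theta_j=\sqrt M\int_{(j-1)/M}^{j/M}\hat Q(t)\,dt .$$
If the program is infeasible, set $\hat\theta=0$.

### 2.1. Main results: consistent estimation of model size

All limits are taken as $M\to\infty$, with $n$ depending on $M$. We use the standard sub-Gaussian and sub-exponential norms $\psi_2$ and $\psi_1$ [15].

**Assumption (A1).** *$I\preceq\Sigma\preceq\kappa I$ for a known constant $\kappa>1$.*

**Assumption (A2).** *$EY^2\le1$. For a constant $L\ge2\sqrt\kappa$, we have $\|Y\|_{\psi_2}\le L$ and $\|u'F\|_{\psi_2}\le L$ for all unit vectors $u$.*

Let $\mathcal P$ be the class of laws of $(F,Y)$ satisfying (A1) and (A2). In this class $|\theta|\le1$. When $\Sigma$ is known, a weaker condition can replace (A2).

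**Assumption (A3).** *$EY^2(u'F)^2\le\sigma^2$ for all unit vectors $u$.*

**Remark 2.1.** Given (A1), condition (A3) holds whenever $E(Y^2|X)$ is bounded, and hence under the conditions on $f$ and the errors in [2]. Condition (A2) does not follow from boundedness of the $f_j$. We make no coherence assumption and impose no lower bound on the coefficients.

We call two hypotheses *indistinguishable* if, for every sequence of tests, the sum of the two maximal error probabilities is at least $1-o(1)$.

**Theorem 2.1.** *Fix an integer $q\ge1$.*

*(a) If $\gamma^q=o(\log M)$, then for every $\epsilon>0$*
$$\sup_{\mathcal P}P\{d(\hat\theta,\theta)>2\rho^q+\epsilon\}\to0.$$
*In particular, with probability tending to one, (1.3) holds for all $r\ge3\rho^q$.*

*(b) Let $\gamma^{q+1}/\log M\to\infty$ and $0<\eta\le1/2$. There is $c_\eta>0$, depending only on $\eta$, such that with $r_q=c_\eta\sqrt{\rho/\kappa}\,\rho^q$ the hypotheses*
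$$k^*(0)\le\eta M\qquad\text{and}\qquad k^*(r_q)>M/2$$
*are indistinguishable, even among the jointly Gaussian laws in $\mathcal P$. Moreover, every estimator $\tilde\theta$ has $\sup_{\mathcal P}P\{d(\tilde\theta,\theta)\ge r_q/2\}\ge1/2-o(1)$.*

**Corollary 1.** *An estimator that is consistent in the distance $d$, uniformly over $\mathcal P$, exists if and only if $\log\gamma=o(\log\log M)$. If $\Sigma$ is known, one exists if and only if $\gamma=o(\log M)$.*

**Remark 2.2.** Let $M/n=(\log M)^a$ with $1/(q+1)<a<1/q$. The minimax error is then of order $\rho^q$, with constants independent of $q$. This is the worst case error of $q$ conjugate gradient steps, although (b) places no restriction on computation. For $\kappa$ close to one we have $r_q/2>2\rho^{q+1}$, so the error jumps at each of $a=1/2,1/3,\dots$

**Remark 2.3.** Some slack in the radius in (1.3) is unavoidable when $n=o(M)$. Take $M$ even, $\theta_j=(2\kappa M)^{-1/2}$, a Gaussian design and $N(0,1/2)$ errors. Put $t=1-1/\kappa$. Compare $\Sigma=\kappa I$ with $\Sigma=\kappa(I-tvv')$, where $\sqrt Mv$ is a uniformly random balanced sign vector. At $r^2=1/4-t/8$ the first model has $k^*(r)\ge(1/2+t/4)M$. The second has $k^*(r)\le M/2$, as one sees by deleting the coordinates with $v_j>0$. The second moment of the likelihood ratio is $E(1-t^2\langle v,\tilde v\rangle^2)^{-n/2}$, with $\tilde v$ an independent copy. It tends to one because $\sqrt M\langle v,\tilde v\rangle$ is sub-Gaussian.

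The second theorem allows $M$ to be polynomially larger than $n$, as in [2].

**Theorem 2.2.** *Fix $0<\delta<1/2$, $0<\epsilon<1$ and $K\ge1$. There are positive constants $A_0=A_0(\delta,\epsilon)$ and $c=c(\delta,K,\kappa)$ for which the following hold.*

*(a) Let $\Sigma$ be known and assume (A1) and (A3). If $k\ge M^{1/2+\delta}$, $0<r\le\sigma$ and $nr^2\ge A_0\sigma^2k/\log M$, then $k^*(r)\le k$ can be tested against $k^*((1+\epsilon)\sqrt\kappa\,r)>(1+\epsilon)k$ with error probabilities $O(M^{-\delta})$.*

*(b) If $M^\delta\le k\le M/(4K)$, $0<r\le c$ and $nr^2\le ck/\log M$, then $k^*(0)\le k$ and $k^*(Kr)>Kk$ are indistinguishable, even among the laws in $\mathcal P$ that have $\Sigma=I$ and satisfy (A3) with $\sigma^2=2$.*

*(c) Let $\Sigma$ be unknown. If $M^\delta\le k\le M^{1-\delta}$ and $n\le ck\log M$, then $k^*(0)\le k$ and $k^*(c)>Kk$ are indistinguishable among the jointly Gaussian laws in $\mathcal P$.*

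**Remark 2.4.** The rate in (a) and (b) is that of the Gaussian sequence model [4]. Here it holds for dependent coordinates, under a second moment condition, and for $k>n$. The table gives the order of the required sample size at a fixed small radius $r$, allowing constant factors in the radius and in $k$. In the last entry $q=\log r/\log\rho+O(1)$.

| | Finding the approximation | Its size, $\Sigma$ known | Its size, $\Sigma$ unknown |
|---|---|---|---|
| $k=M^a$, $\frac12<a<1$ | $k\log M$ | $k/\log M$ | at least $k\log M$ |
| $k=\eta M$, $\eta$ small | $M$ | $M/\log M$ | $M/(\log M)^{1/q}$ |

### 2.2. Proof of Theorem 2.1

Part (a) follows from (2.1) and Proposition 2.3. Part (b) follows from Proposition 2.4, since coefficient vectors drawn from its two priors are, with probability tending to one, more than $r_q$ apart in $d$. The lemmas used are proved in the Appendix. The letter $C$ denotes constants that may depend on the fixed parameters.

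**Proposition 2.3.** *If $\gamma^q=o(\log M)$, then $d(\hat\theta,\theta^{(q)})\to0$ in probability, uniformly over $\mathcal P$.*

*Proof.* We have $\Omega\to\infty$, and $n\ge M/\log M$ for large $M$. Put
$$h=\Omega^4\gamma^q=\Omega^{-1}\log M .$$

*Step 1: the noise.* For $i\in B_t$ let
$$\zeta_i=F_i(Y_i-F_i'z^{(t-1)})-(b-\Sigma z^{(t-1)}),\qquad A_t=\alpha_t\prod_{s>t}(I-\alpha_s\Sigma).$$
The matrices $A_t$ have bounded norm, and
$$z^{(q)}-\theta^{(q)}=\sum_t\sum_{i\in B_t}w_iA_t\zeta_i.$$
Given the earlier batches, the $\zeta_i$, $i\in B_t$, are independent, identically distributed and centered. A product of sub-Gaussian variables is sub-exponential. Separating real and imaginary parts, we therefore have, conditionally,
$$\|\langle u,\zeta_i\rangle\|_{\psi_1}\le C(1+|z^{(t-1)}|)$$
for unit $u\in\mathbb C^M$. Hence $E(1+|z^{(t)}|)^2\le C\gamma E(1+|z^{(t-1)}|)^2\le C\gamma^t$. By Markov's inequality, each event $\mathcal E_t=\{1+|z^{(t-1)}|\le\Omega\gamma^{(q-1)/2}\}$, $t\le q$, has probability at least $1-C\Omega^{-2}$.

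Define $\chi_i=\sqrt M\,1_{\mathcal E_t}w_iA_t\zeta_i$ for $i\in B_t$. With probability tending to one,
$$\sqrt Mz^{(q)}=\sqrt M\theta^{(q)}+\sum_i\chi_i .\tag{2.4}$$
Conditionally on the earlier batches, we always have
$$\Omega\,\|\langle u,\chi_i\rangle\|_{\psi_1}\le C\sqrt{h/n}\qquad(|u|=1).\tag{2.5}$$
Since $h=o(\log M)$, Bernstein's inequality for each batch and a union bound give
$$P\Big\{\max_j\Big|\sum_i\chi_{ij}\Big|>\tfrac12\log M\Big\}\to0.\tag{2.6}$$

*Step 2: the characteristic function.* Fix $|\omega|\le\Omega$ and $t$, and condition on the earlier batches. Let
$$U_{tj}=\exp\Big(\mathrm i\omega\sum_{i\in B_t}\chi_{ij}\Big),\qquad H_{jl}=\omega^2\sum_{i\in B_t}E\chi_{ij}\bar\chi_{il}.$$
By (2.5), $0\preceq H\preceq ChI$. By (2.2), $\sum_{i\in B_t}E\chi_{ij}^2=0$.

A centered complex variable $V$ with small $\psi_1$ norm satisfies
$$Ee^V=\exp\{\tfrac12EV^2+O(\|V\|_{\psi_1}^3)\}.$$
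Apply this to $\mathrm i\omega\chi_{ij}$ and to $\mathrm i\omega(\chi_{ij}-\bar\chi_{il})$, and multiply over $i\in B_t$. With $\epsilon_M=h^{3/2}n^{-1/2}\le M^{-1/2+o(1)}$ we obtain
$$EU_{tj}=e^{O(\epsilon_M)},\qquad EU_{tj}\bar U_{tl}=e^{H_{jl}+O(\epsilon_M)}.\tag{2.7}$$
Consequently
$$|E(U_{tj}-1)(\bar U_{tl}-1)|\le Ce^{Ch}(|H_{jl}|+\epsilon_M).$$
Now $\sum_l|H_{jl}|\le Ch\sqrt M$ and $e^{Ch}=M^{o(1)}$. The Hermitian matrix with entries $E(U_{tj}-1)(\bar U_{tl}-1)$ thus has absolute row sums, and hence norm, at most $M^{1/2+o(1)}$.

Set $c_{tj}=\exp(\mathrm i\omega\sqrt M\theta_j^{(q)})\prod_{s\le t}U_{sj}$ and $\Phi_t=M^{-1}\sum_jc_{tj}$. Iterating (2.7) gives $E|c_{tj}|^2\le M^{o(1)}$ unconditionally. Therefore
$$E|\Phi_t-\Phi_{t-1}|^2\le M^{-3/2+o(1)}\sum_jE|c_{t-1,j}|^2\le M^{-1/2+o(1)} .$$
Let $\mu$ be the empirical distribution of the numbers $\sqrt M\theta_j^{(q)}$. Then $\Phi_0=\varphi_\mu(\omega)$, and $\Phi_q=\hat\varphi(\omega)$ when (2.4) holds. Markov's inequality shows that, with probability tending to one,
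$$\frac1M\sum_{\omega\in\Gamma}|\hat\varphi(\omega)-\varphi_\mu(\omega)|\le\tfrac12M^{-1/5}.\tag{2.8}$$

*Step 3: inversion.* By (2.1), $\mu$ has second moment at most $4$. In view of (2.4), (2.6) and (2.8), rounding its atoms to $M^{-1}\mathbb Z$ gives a feasible point of (2.3).

Let $W_p$ denote the Wasserstein distance. On the same events, any feasible $\hat\mu$ has $W_4(\hat\mu,\mu)\le2\log M$. Both characteristic functions are $\sqrt5$-Lipschitz, so (2.3) and (2.8) imply $\int_{-\Omega}^\Omega|\varphi_{\hat\mu}-\varphi_\mu|\le CM^{-1/5}$. Lemma 3.1 now gives $W_2(\hat\mu,\mu)\to0$. The quantile function of $\mu$ is constant on each interval $((j-1)/M,j/M]$. Jensen's inequality therefore yields $d(\hat\theta,\theta^{(q)})\le W_2(\hat\mu,\mu)$. □

For the lower bound we embed the tridiagonal quadratic from the complexity theory of gradient methods [11] in the design, along random directions. Information about these directions decays by a factor of order $n/M$ at each link.

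**Proposition 2.4.** *Under the conditions of Theorem 2.1(b) there are two priors on jointly Gaussian laws whose induced distributions of the sample are at total variation distance $o(1)$. With probability tending to one, both produce laws in $\mathcal P$, the first has $M(\theta)\le\eta M$, and the second has $k_\theta(r_q)>M/2$.*

*Proof.* Discarding observations cannot increase total variation, so we may assume $n\ge M/\log^2M$.

*Step 1: the priors.* Take $\pi_0,\pi_1$ from Lemma 3.2, with $\eta/3$ in place of $\eta$ and $D=\lceil4\log M\rceil$. Their common second moment $m_2$ lies between $1$ and a constant depending only on $\eta$. Divide the coordinates into blocks $J_1,\dots,J_q$ of size $\lfloor\eta M/(3q)\rfloor$ and a block $J_{q+1}$ of size $M'\ge2M/3$.

Draw independent vectors $v_i$ supported on $J_i$. For $i\le q$ the entries are independent uniform signs divided by $\sqrt{|J_i|}$. The entries of $v_{q+1}$ are $\xi_j/\sqrt{m_2M'}$. Here the $\xi_j$ are independent, with law $\pi_0$ under the first prior and $\pi_1$ under the second.

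Given these vectors, generate each observation by
$$F=Z+\beta\sum_{i=1}^{q}(g_{i-1}+g_i)v_i+\beta g_qv_{q+1},\qquad Y=g_0,\qquad\beta^2=\frac{\kappa-1}4,\tag{2.9}$$
where $Z\sim N(0,I)$ and $g_0,\dots,g_q\sim N(0,1)$ are independent.

*Step 2: the coefficients.* Let $V=(v_1,\dots,v_{q+1})$. Then $b=\beta v_1$ and $\Sigma=I+\beta^2VTV'$, where $T$ is tridiagonal with diagonal $(2,\dots,2,1)$ and off-diagonal entries $1$. For $x\ne0$,
$$0\le x'Tx=x_1^2+\sum_{i\le q}(x_i+x_{i+1})^2<4|x|^2 .$$
Also $V'V\to I$ in probability, since the $\xi_j$ have bounded fourth moments. So the law belongs to $\mathcal P$ with probability tending to one.

We have $\theta=V(I+\beta^2TV'V)^{-1}\beta e_1$. By Cramer's rule, the absolute value of the coefficient of $v_{q+1}$ converges to $\beta^{2q+1}/\det(I+\beta^2T)$. The successive ratios of the trailing principal minors of $I+\beta^2T$ start at $1+\beta^2$ and follow the increasing map $x\mapsto1+2\beta^2-\beta^4/x$. They therefore stay below its fixed point $x_+=(\sqrt\kappa+1)^2/4$. Since $\beta^2/x_+=\rho$ and $x_+\le\kappa$, the limit is at least
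$$\beta^{2q+1}x_+^{-q-1}\ge\sqrt{\rho/\kappa}\,\rho^q.\tag{2.10}$$

Under the first prior, $M(\theta)\le\eta M$ with probability tending to one. Under the second, every $|\xi_j|\ge1$, and a vector with at most $M/2$ non-zero components omits at least $M/6$ coordinates of $J_{q+1}$. Thus $k_\theta(r_q)>M/2$ with probability tending to one, for a suitable $c_\eta$.

*Step 3: changing one coordinate.* We pass from one prior to the other by changing the law of one $\xi_j$ at a time. It suffices to show that each change moves the distribution of the sample by $O(M^{-2})$ in total variation.

Fix the index $j_0$ being changed. From now on $g_i\in\mathbb R^n$ collects the values of that latent variable over the sample. Column $j_0$ of the design is $\xi_{j_0}u$ plus standard Gaussian noise, where
$$u=\beta g_q/\sqrt{m_2M'} .$$
Revealing more data can only increase total variation. We reveal the absolute values of all entries of the $g_i$ and the $v_i$, except at coordinate $j_0$. Outside an event of probability $O(M^{-2})$,
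$$\sum_ag_{ia}^4\le4n,\qquad\sum_{j\ne j_0}v_{ij}^4\le C/M\qquad\text{for all }i.\tag{2.11}$$
The first bound follows from Markov's inequality with sixth moments. The second follows from Hoeffding's inequality, as $|\xi_j|\le C\log M$. Condition on absolute values satisfying (2.11). The signs are then independent and uniform, if we assign an independent sign to each zero entry.

For $j\in J_i$ with $i\le q$, replace the design entry in row $a$ and column $j$ by two observations whose sum it is. These are $\beta g_{i-1,a}v_{ij}$ and $\beta g_{ia}v_{ij}$, each with independent $N(0,1/2)$ noise. For $j\in J_{q+1}\setminus\{j_0\}$, reduce the noise variance to $1/2$. Apart from column $j_0$, the data now have the form of Lemma 3.4. The layers are the entries of
$$g_0,\ v_1,\ g_1,\ \dots,\ v_q,\ g_q,\ v_{q+1},$$
and the weights $c_x$ are the squared entries.

Fix an even $l$. Let $Mx_i$ and $y_i$ be the numbers that Lemma 3.4 assigns to the layers $g_i$ and $v_i$, and put $x_{q+1}=0$. By (2.11), $x_0\le2/\gamma$ and
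$$y_i\le C\sqrt{l/M}+C(x_{i-1}+x_i),\qquad x_i\le C\sqrt{l/M}+C\gamma^{-1}(y_i+y_{i+1}).$$
Hence, for $1\le i\le q$,
$$x_i\le s+\varepsilon(x_{i-1}+x_i+x_{i+1}),\qquad s=C\sqrt{l/M},\quad\varepsilon=C/\gamma .$$
For large $M$ we have $\varepsilon\le1/4$. Downward induction on $i$ gives $x_i\le4s+2\varepsilon x_{i-1}$, so $x_q\le8s+(2\varepsilon)^qx_0$. Thus a conditionally independent copy $\tilde u$ of $u$ satisfies
$$(E\langle u,\tilde u\rangle^l)^{1/l}\le C\big(\gamma^{-q-1}+\sqrt{l/M}\big).$$

We apply Lemma 3.3 with $R=AD$ and use $l!\ge(l/e)^l$. The squared total variation distance is at most
$$\sum_{l>D}\big\{C(D\gamma^{-q-1}+D^{3/2}M^{-1/2})\big\}^l .$$
The expression in braces tends to zero. For large $M$ the sum is therefore at most $e^{-D}\le M^{-4}$. □

### 2.3. Proof of Theorem 2.2

*Proof of (a).* Let $G(\tau)=\sum_j\min(\theta_j^2/\tau^2,1)$, and consider the ratio
$$G(\tau)/(k+r^2/\tau^2).\tag{2.12}$$
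Under the null hypothesis it is at most $1$ for all $\tau$, by (1.2).

Under the alternative, let $k'=\lfloor(1+\epsilon)k\rfloor$ and let $\tau^*$ be the $(k'+1)$-th largest $|\theta_j|$. The coefficients outside the largest $k'$ have squared norm above $(1+\epsilon)^2r^2$. Put $\tau_0=r\sqrt{\epsilon/k}$ and $\tau_1=2r/\sqrt{\epsilon k}$. There are three cases.

- If $\tau^*<\tau_0$, then $G(\tau_0)\ge(1+\epsilon)^2r^2/\tau_0^2$.
- If $\tau^*>\tau_1$, then $G(\tau_1)\ge(1+\epsilon)k$.
- Otherwise, $G(\tau^*)\ge k'+(1+\epsilon)^2r^2/\tau^{*2}$.

For large $k$, in each case (2.12) is at least $1+\epsilon/2$ somewhere in $[\tau_0,\tau_1]$. Multiplying $\tau$ by $s>1$ changes the numerator and the denominator by factors of at most $s^2$. So (2.12) is at least $1+\epsilon/3$ at some point of a geometric grid whose size depends only on $\epsilon$.

There is a function $g$ with bounded spectrum such that
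$$|g(x)-\min(x^2,1)|\le(\epsilon/20)\min(x^2,1).$$
To construct it, convolve $\min(x^2,1)$ with an even Schwartz kernel of integral one and compact spectrum, and subtract the value at zero. As the kernel is rescaled to concentrate at zero, the result converges uniformly, and its second derivative converges to $2$ uniformly on $[-1/2,1/2]$. Bernstein's inequality for functions with bounded spectrum gives $\|g^{(l)}\|_\infty\le C_\epsilon^l$ for $l\ge1$.

It now suffices to estimate $\sum_jg(\theta_j/\tau)$ within $\epsilon k/20$ at each grid point. The test rejects if one of the estimated ratios exceeds $1+\epsilon/7$.

We use unbiased estimation of local polynomials, as in [10], [3], [8]. Put $\omega=C_\epsilon/\tau_0$ and $a=\omega^2\sigma^2/(n\log M)$. We can make $a$ as small as we wish by increasing $A_0$. Note also that $n\ge\sqrt M$ for large $M$. The vectors $Z_i=Y_i\Sigma^{-1}F_i$ have mean $\theta$ and covariance $S\preceq\sigma^2I$. A coordinatewise median of means on the first half of the sample gives $\tilde\theta$ such that, with probability at least $1-1/M$,
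$$\Delta:=\omega\max_j|\tilde\theta_j-\theta_j|\le C\sqrt a\log M .$$
Condition on such a first half.

Let $P_j$ be the Taylor polynomial of $g(\cdot/\tau)$ at $\tilde\theta_j$ of degree $D=\lceil\log M\rceil$. For small $a$,
$$|P_j(\theta_j)-g(\theta_j/\tau)|\le\frac{\Delta^{D+1}}{(D+1)!}\le\frac1M,\qquad|P_j^{(l)}(\theta_j)|\le\omega^le^\Delta\quad(l\ge1).$$
In $P_j(x)$ replace $x^l$ by the average of $Z_{i_1j}\cdots Z_{i_lj}$ over the $l$-subsets of the remaining $m\ge n/2$ observations. Sum over $j$ and call the result $\hat G$. Then
$$\hat G-\sum_jP_j(\theta_j)=\sum_{l=1}^D\frac1{l!}\sum_jP_j^{(l)}(\theta_j)U_{jl},$$
where $U_{jl}$ is the same average formed from the centered vectors $Z_i-\theta$.

Terms with different $l$ are orthogonal, and $EU_{jl}U_{j'l}=(S_{jj'})^l/\binom ml$. The matrix with entries $(S_{jj'})^l$ is a principal submatrix of $S^{\otimes l}$, so its norm is at most $\sigma^{2l}$. Since $\binom ml\ge(n/4)^l/l!$,
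$$\mathrm{Var}(\hat G)\le Me^{2\Delta}\sum_{l\ge1}\frac{(4a\log M)^l}{l!}\le M^{1+\delta}$$
for small $a$. Chebyshev's inequality and $k^2\ge M^{1+2\delta}$ complete the proof. □

*Proof of (b).* Let $F$ be uniform on $\{-1,1\}^M$ and let $Y=\theta'F+W$, with independent $W\sim N(0,1/2)$. Use Lemma 3.2 with $\eta=1/(8K)$ and $D=\lceil4\log M\rceil$. Put $\theta_j=Kr\xi_j/\sqrt k$ for $j\le\lceil3Kk\rceil$ and $\theta_j=0$ otherwise, with the $\xi_j$ drawn independently from $\pi_0$ or from $\pi_1$.

With probability tending to one, the respective hypothesis holds and, for small $c$, $|\theta|^2\le1/2$. The latter gives (A2), and (A3) with $\sigma^2=2$.

Change the law of one $\xi_j$ at a time, revealing the design and all other coefficients. Lemma 3.3 applies with a known vector $u$ satisfying $|u|^2=2K^2r^2n/k\le2K^2c/\log M$. For small $c$ it bounds each change by $M^{-2}$. □

*Proof of (c).* We may assume $n=\lfloor ck\log M\rfloor$. Use (2.9) with $q=1$ and two blocks of size $M'=\lfloor M/2\rfloor$. Take $\pi_0,\pi_1$ from Lemma 3.2 with $\eta=1/(12K)$ and the constant $D=\lceil32/\delta\rceil$. All entries of $v_1$ and $v_2$ on their blocks are independent.

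- An entry of $v_1$ is $\pm2/\sqrt k$, with a uniform sign, with probability $k/(4M')$. Otherwise it is zero.
- An entry of $v_2$ is $\xi_j/\sqrt{3Kkm_2}$. The law of $\xi_j$ is $(1-p)\delta_0+p\pi_0$ or $(1-p)\delta_0+p\pi_1$, where $p=3Kk/M'$.

Again $V'V\to I$ in probability. By Step 2 of Proposition 2.4, with probability tending to one the law lies in $\mathcal P$ and, for small $c$, satisfies the respective hypothesis.

Change the law of one $\xi_{j_0}$. Condition on $g_0$ and on the absolute values of the entries of $g_1$. The first bound in (2.11) fails with probability $O(M^{-2})$, by a moment inequality of sufficiently high order. The other columns equal a random mean matrix $\mathbf m$ plus standard Gaussian noise. Let $\mathcal L$ be their likelihood ratio against pure noise, given the latent variables.

Write $E_0$ for expectation under pure noise. Square brackets will denote the prior average over two independent copies of the latent variables. Two posterior draws fall in an event $\mathcal E$ with probability
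$$E_0\frac{[1_{\mathcal E}\mathcal L\tilde{\mathcal L}]}{[\mathcal L]}\le E_0[1_{\mathcal E}\mathcal L\tilde{\mathcal L}]^{1/2}\le[1_{\mathcal E}e^{\langle\mathbf m,\tilde{\mathbf m}\rangle}]^{1/2}.\tag{2.13}$$

A column contributes to $\langle\mathbf m,\tilde{\mathbf m}\rangle$ with probability at most $C(k/M)^2$, and it contributes at most $Cn/k$. Averaging the exponential over the $v$'s therefore gives at most
$$\exp(Ck^2M^{-1}e^{Cn/k})\le\exp(CkM^{-\delta/2})$$
for small $c$. Take $\mathcal E=\{|\langle g_1,\tilde g_1\rangle|>kM^{-\delta/8}\}$. By Hoeffding's inequality its prior probability is at most $2\exp\{-k^2M^{-\delta/4}/(8n)\}$. Hence (2.13) is at most $\exp(-M^{\delta/2})$ for large $M$.

For $u=\beta g_1/\sqrt{3Kkm_2}$ we have $|\langle u,\tilde u\rangle|\le CM^{-\delta/8}$ outside $\mathcal E$, and $|\langle u,\tilde u\rangle|\le C\log M$ always. Lemma 3.3 bounds the squared total variation distance by
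$$CM^{-\delta D/8}+M^C\exp(-M^{\delta/2})=O(M^{-4}).$$
Summing the distances over $j_0$ finishes the proof. □

*Proof of Corollary 1.* If $\log\gamma=o(\log\log M)$, Theorem 2.1(a) applies for every $q$, and we let $q$ increase sufficiently slowly. Otherwise $\gamma\ge(\log M)^a$ along a subsequence for some $a>0$, and Theorem 2.1(b) applies for some $q$.

If $\Sigma$ is known, take $q=1$ and replace $\alpha_1$ by $\Sigma^{-1}$. Then $\theta^{(1)}=\theta$, and the proof of Proposition 2.3 is unchanged. If instead $\gamma\ge a\log M$ along a subsequence, apply Theorem 2.2(b) with $K=1$, $k=\lfloor M/4\rfloor$ and a small fixed $r$. □

## Appendix

**Lemma 3.1.** *Let $\mu,\nu$ be probability measures on $\mathbb R$ with second moments at most $5$. If $\Omega\ge1$ and $\int_{-\Omega}^\Omega|\varphi_\mu-\varphi_\nu|\le\epsilon\le1$, then*
$$W_2(\mu,\nu)\le C/\Omega+C\epsilon^{1/9}W_4(\mu,\nu)^{2/3}.$$

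*Proof.* Let $\xi$ have density proportional to $(\sin(x/6)/x)^6$. It has a finite fourth moment, and its characteristic function is supported in $[-1,1]$. Convolve both measures with the law of $\xi/\Omega$. This moves each by at most $C/\Omega$ in $W_2$ and does not increase their $W_4$ distance.

By Fourier inversion the resulting densities $p,\tilde p$ differ by at most $\epsilon$. Their $W_1$ distance is at most
$$\int|x|\,|p-\tilde p|\le R^2\epsilon+C/R\le C\epsilon^{1/3},\qquad R=\epsilon^{-1/3}.$$
Hölder's inequality for the difference of the quantile functions gives $W_2\le W_1^{1/3}W_4^{2/3}$. □

The next two lemmas follow the moment matching method of [10] and [3]. We need priors whose fourth moments stay bounded as the number of matched moments grows.

**Lemma 3.2.** *For $0<\eta<1$ there are constants $A$ and $C_\eta$ with the following property. For every integer $D\ge2$ there are symmetric probability measures $\pi_0,\pi_1$ on $[-AD,AD]$ that have equal moments up to order $D$, have fourth moments at most $C_\eta$, and satisfy*
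$$\pi_0(\{0\})\ge1-\eta,\qquad\pi_1((-1,1))=0 .$$

*Proof.* Let $A\ge10$ be even and $N=AD$. Put $S_m(t)=\sin(mt/2)/(m\sin(t/2))$, so that $S_m^2$ is a trigonometric polynomial of degree $m-1$. For $-N<j\le N$ define
$$t_j=\pi j/N,\qquad x_j=N\sin t_j,\qquad p_j=S_{N-5D}(t_j)^2S_D(t_j)^8 .$$
The alternating sum over the $t_j$ of any trigonometric polynomial of degree below $N$ vanishes. Hence $\sum_j(-1)^jp_jx_j^l=0$ for $0\le l\le D$.

Let $\pi_0$ and $\pi_1$ be the normalized sums of $p_j\delta_{x_j}$ over even and odd $j$, respectively. They are symmetric and have matching moments. Their common normalizing constant is at least $p_0=1$. For odd $j$ we have $|x_j|\ge N\sin(\pi/N)\ge2$. The bounds $|x_j|\le\pi|j|$ and $|S_D(t_j)|\le\min(1,A/|j|)$ show that the fourth moments are at most $CA^5$.

For even $j\ne0$,
$$|\sin((N-5D)t_j/2)|=|\sin(5Dt_j/2)|\le5D|\sin(t_j/2)|,$$
so $|S_{N-5D}(t_j)|\le10/A$. These indices have total weight at most $C/A$, which is below $\eta$ for large $A$. □

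**Lemma 3.3.** *Let $u\in\mathbb R^n$ be a bounded random vector, let $\mathcal D$ be any data, and let $\tilde u$ be a conditionally independent copy of $u$ given $\mathcal D$. Let $\xi$ and $Z\sim N(0,I)$ be independent of each other and of $(u,\mathcal D)$. Consider two symmetric laws for $\xi$, supported on $[-R,R]$, with equal moments up to order $D$. The total variation distance between the two laws of $(\mathcal D,\xi u+Z)$ satisfies*
$$\mathrm{TV}^2\le\sum_{l>D,\ l\text{ even}}\frac{R^{2l}}{l!}E\langle u,\tilde u\rangle^l .$$

*Proof.* Let $\nu$ be the difference of the two laws of $\xi$. Let $\mathcal L_0,\mathcal L_1$ be the conditional densities of $\xi u+Z$ given $\mathcal D$, relative to $N(0,I)$. By the Cauchy–Schwarz inequality,
$$4\,\mathrm{TV}^2\le E\int(\mathcal L_0-\mathcal L_1)^2\,dN(0,I)=E\iint e^{xy\langle u,\tilde u\rangle}\nu(dx)\nu(dy).$$
Expand the exponential. The $l$-th moment of $\nu$ vanishes if $l\le D$ or $l$ is odd, and otherwise has absolute value at most $2R^l$. □

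The last lemma uses information percolation. The comparison with an erasure channel in its first step is due to Abbe and Boix-Adserà [1] and to Polyanskiy and Wu [12]. We include the argument because we need it for products of many signs.

**Lemma 3.4.** *Let $\mathcal S_0,\dots,\mathcal S_m$ be disjoint finite sets, called layers. Each element $x$ has a known weight $c_x\ge0$ and an independent uniform sign $s_x$. We observe the signs in $\mathcal S_0$. For each pair $x,y$ in consecutive layers we also observe $\beta\sqrt{c_xc_y}\,s_xs_y$ with independent $N(0,1/2)$ noise. Let $\tilde s$ be a conditionally independent copy of $s$, let $l\ge2$ be even, and put $Q_t=\sum_{x\in\mathcal S_t}c_x^2$. There are finite numbers*
$$N_t\ge\Big\{E\Big(\sum_{x\in\mathcal S_t}c_xs_x\tilde s_x\Big)^l\Big\}^{1/l}$$
*such that, with $N_0=\sum_{x\in\mathcal S_0}c_x$ and $N_{m+1}=0$,*
$$N_t\le\sqrt{lQ_t}+4\beta^2Q_t(N_{t-1}+N_{t+1}),\qquad1\le t\le m .$$

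*Proof.* Write $\tau_x=s_x\tilde s_x$ and $R_t=\sum_{x\in\mathcal S_t}c_x\tau_x$. For a set $U$, let $s_U$ and $\tau_U$ denote products over $U$. Then
$$E\tau_U=E\{E(s_U|\text{data})^2\}\ge0,$$
and $ER_t^l$ is a nonnegative combination of these quantities.

*Step 1: comparison.* Call the pairs in consecutive layers edges. We claim that $E\tau_U$ does not decrease if the observation on an edge $xy$ is replaced by one that reveals $s_xs_y$ with probability $p_{xy}=\min(1,4\beta^2c_xc_y)$ and otherwise reveals nothing.

Condition on all other observations, and let $\bar s$ be the conditional mean of $s_xs_y$. The conditional mean of $s_U$ given $s_xs_y$ is affine in $s_xs_y$. It is therefore enough to compare the variances of the posterior mean of $s_xs_y$ under the two kinds of observation. For the new kind this variance is $p_{xy}(1-\bar s^2)$.

Rescale the Gaussian observation to $O=\sqrt\lambda s_xs_y+N(0,1)$, where $\lambda=2\beta^2c_xc_y$. Its absolute value is independent of the signs. Given $|O|$, its sign is $s_xs_y$ multiplied by an independent sign of mean $\vartheta=\tanh(\sqrt\lambda|O|)$. The variance in question is thus
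$$E\frac{\vartheta^2(1-\bar s^2)^2}{1-\vartheta^2\bar s^2}\le(1-\bar s^2)\min\{1,\lambda(1+\lambda)\}\le p_{xy}(1-\bar s^2).$$
This proves the claim. Replace all edges in turn, and define $N_t=(ER_t^l)^{1/l}$ in the resulting model.

*Step 2: recursion.* In that model $s_U$ is either determined by the data or conditionally uniform. It is determined exactly when some set of revealed edges has $U\setminus\mathcal S_0$ as its vertices of odd degree outside $\mathcal S_0$. So $E\tau_U$ is the probability that such a set exists.

If $x\in U\setminus\mathcal S_0$, the set contains an edge $xy$. Removing that edge leaves such a set for $U\triangle\{x,y\}$, which does not use $xy$. Independence of the edges gives
$$E\tau_U\le\sum_yp_{xy}E(\tau_U\tau_x\tau_y).\tag{3.1}$$

Expand $ER_t^l$ as a sum over $(x_1,\dots,x_l)\in\mathcal S_t^l$. The terms in which $x_1$ occurs again contribute at most $(l-1)Q_tER_t^{l-2}$. To the other terms apply (3.1) with $x=x_1$. All monomials have nonnegative expectation, so, with $R_{m+1}=0$,
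$$ER_t^l\le lQ_tER_t^{l-2}+4\beta^2Q_tE\{(R_{t-1}+R_{t+1})R_t^{l-1}\}.$$
Hölder's inequality gives $N_t^2\le lQ_t+4\beta^2Q_t(N_{t-1}+N_{t+1})N_t$, which implies the assertion. □
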